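# Large-Scale Model Selection with Nonconcave and Nonsmooth Misspecified Likelihoods

Claude

*Autonomous unpublished manuscript*

## Abstract

Demirkaya, Feng, Basu and Lv derived their criterion HGBIC$_p$ from an expansion of the log posterior probability of a misspecified model of size $d$, with remainder $o(d)$. They require a canonical generalized linear model, sub-exponential responses and, in typical cases, $(d\log p)^3\ll n$. We prove the expansion for working likelihoods that need be neither concave nor smooth, under second moments only. Our design condition is that the squared leverages sum to $o(d)$. It is necessary over our class of models, and for balanced designs it reads $d=o(n)$. For well-spread designs we also prove the expansion simultaneously over all models of size at most $K$. This holds when $K\log p=o(n)$ for smooth likelihoods, and when $K(\log p)^2=o(n)$ for likelihoods with kinks. The second order is sharp: beyond it, the expansion fails for median regression with Gaussian covariates.

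## 1 Introduction

Large regression problems call for comparing many working models, none of which is likely to be true. Analysts who distrust their models often fit quantile regressions, Student $t$ errors or noncanonical links. These log-likelihoods may have kinks or several local maxima, so a theory of model selection under misspecification should allow for both.

The Bayesian principle behind the BIC [17] was expanded for misspecified generalized linear models (GLMs) of fixed dimension in [14]. The main theorem of [4] lets the model size $d$ and the number of covariates $p$ diverge, and has remainder $o(d)$. For correctly specified sparse GLMs, Laplace approximation and selection were studied in [1, 11] under cubic sparsity conditions, and selection in [12] under a quadratic one. The recent work [8] expands the logarithm of a Laplace integral with error $O(d^{L+1}/n^L)$, given control of $2L+2$ derivatives. Log-concave posteriors with Gaussian designs and $d$ proportional to $n$ are treated in [2, 16].

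Less is known without smoothness or concavity. In fixed dimension, Lipschitz continuity and differentiability at the best parameter suffice; see [21, Theorem 5.23] and [9]. Growing dimension was studied for nonsmooth criteria in [7, 3, 19] and for smooth nonconvex ones in [15]. These analyses use a quadratic approximation of the criterion, or uniform control of its derivatives, throughout a neighborhood containing the estimator.

A one-way layout shows the limits of that approach. Take $d$ groups of $m$ observations, with $m\to\infty$ and $m\ll d$, and fit one location per group by a nonquadratic loss. The estimated linear predictor lies at distance of order $\sqrt d$ from its target. Shifting $d/m$ of the locations by a constant also moves the predictor by order $\sqrt d$, and there the quadratic approximation is wrong by order $d$. This is as large as the terms we wish to identify. The expansion nevertheless holds in this example, however slowly $m$ grows.

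We make three contributions.

1. We prove the expansion of [4] under triangular-array versions of the classical fixed-dimension conditions, for the largest possible class of designs (Theorem 1). The proof approximates the log-likelihood by a random translate of its own expectation.
2. We prove the expansion simultaneously over all sparse models, without concavity (Theorem 2).
3. We show that kinks lower the admissible model size to order $n/(\log p)^2$ (Theorem 3).

Our remainder has the order $o(d)$ of [4]. We do not claim the additive $o(1)$ accuracy that [1, 8] obtain for smooth likelihoods in smaller dimensions.

Section 2 gives the setup, Section 3 the results, Section 4 examples, and Section 5 a discussion. The appendices contain the proofs. References to numbered items of [4] are to its arXiv version.

## 2 Model selection with general working likelihoods

### 2.1 Model misspecification

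Let $Y_1,\dots,Y_n$ be independent, and let the design be fixed. The working log-density of $Y_i$ is $\ell_i(\theta)=\log f_i(Y_i;\theta)$, where $\theta\in\mathbb R^k$ and $k$ is fixed. A model $\mathfrak M$ of size $d\ge1$ sets $\theta_i=X_i\beta$, where $X_i$ consists of $d$ columns of a $k\times p$ matrix. Ordinary regression has $k=1$. We assume that the stacked $nk\times d$ matrix $X$ has rank $d$.

The quasi-maximum likelihood estimator $\widehat\beta$ is a measurable global maximizer of $\ell_n(\mathbf y,\beta)=\sum_i\ell_i(X_i\beta)$ over a closed set $\mathcal B\subset\mathbb R^d$. We assume that it exists, as it does for compact $\mathcal B$. Let $\beta_0$ minimize the Kullback–Leibler (KL) divergence from the truth over $\mathcal B$, and put $\theta_{0i}=X_i\beta_0$. For $t\in\mathbb R^k$, define the expected loss and the centered noise by
$$
L_i(t)=E\{\ell_i(\theta_{0i})-\ell_i(\theta_{0i}+t)\},\qquad
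W_i(t)=\ell_i(\theta_{0i}+t)-\ell_i(\theta_{0i})+L_i(t).
$$

Let $V$ be the column space of $X$ and $P$ the orthogonal projection onto $V$. The leverage $h_i$ is the trace of the $i$th diagonal $k\times k$ block of $P$, so $\sum_ih_i=d$. We write $|\cdot|$ for the Euclidean norm on $\mathbb R^k$ and $\|\cdot\|$ for other Euclidean and operator norms. For $t=(t_1,\dots,t_n)\in V$, set
$$
L(t)=\sum_iL_i(t_i),\qquad \mathcal T=X(\mathcal B-\beta_0),\qquad
\mathcal C_\delta=\{t\in V:\max_i|t_i|\le\delta\}.
$$

### 2.2 Bayesian principle with prior probability

Following [14, 4], model $\mathfrak M$ receives prior probability
$$
\alpha_{\mathfrak M}=C_\alpha\,p^{-d}e^{-D},\qquad D=EL(\widehat t\,),\qquad \widehat t=X(\widehat\beta-\beta_0),
$$
where $C_\alpha$ is a normalizing constant. Thus $D$ is the expected excess KL divergence of the fitted model. Given a prior $\mu_{\mathfrak M}$ on $\mathcal B$, models are ranked by
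$$
S(\mathbf y,\mathfrak M)=\log\int\alpha_{\mathfrak M}\,e^{\ell_n(\mathbf y,\beta)}\,d\mu_{\mathfrak M}(\beta).
$$

## 3 Asymptotic properties

### 3.1 Technical conditions

Fix constants $c_0,C_0>0$ and a nondecreasing function $\omega$ with $\omega(0+)=0$. They do not depend on $i$, $n$ or the model. The letters $c,C$ denote positive constants that may change between lines.

**Condition 1.** *The function $W_i$ is Lipschitz with a random constant $\Lambda_i$, and the $\Lambda_i^2$ are uniformly integrable over $i$ and $n$. There are random vectors $\xi_i$ with*
$$
E\{W_i(t)-\xi_i^Tt\}^2\le\omega(|t|)^2|t|^2 .
$$

**Condition 2.** *We can write $L_i(t)=g_i^Tt+\bar L_i(t)$, where, for symmetric matrices $a_i$ with $\|a_i\|\le C_0$,*
$$
|\bar L_i(t)-\tfrac12t^Ta_it|\le\omega(|t|)|t|^2,\qquad
|\bar L_i(t)-\bar L_i(s)|\le C_0(1+|t|+|s|)|t-s| .
$$

**Condition 3.** *We have $\mathcal C_{c_0}\subset\mathcal T$, and $L(t)\ge c_0\|t\|^2$ on $\mathcal T+\mathcal C_{c_0}$.*

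Condition 1 asks for one derivative, at one point, in quadratic mean. Condition 2 concerns only the expected loss, and the $a_i$ may be indefinite. Condition 3 says that $\beta_0$ is interior and well identified. The corresponding growth bound in [4] comes from a lower bound on $b''$.

Define
$$
A_n=\sum_iX_i^Ta_iX_i,\qquad B_n=\sum_iX_i^T\operatorname{cov}(\xi_i)X_i,\qquad H_n=A_n^{-1}B_n .
$$
For canonical GLMs, $H_n$ is the covariance contrast matrix of [14, 4].

**Condition 4.** *The matrix $B_n$ is nonsingular. In the coordinates $(n^{-1}B_n)^{1/2}\beta$, the prior has a density that is at most $\varpi^+<\infty$. The density is at least $\varpi^->0$ on $\{\beta\in\mathcal B:\|X(\beta-\beta_0)\|^2\le r_nd\}$, where $r_n\to\infty$. The numbers $\varpi^\pm$ may depend on $n$ and the model.*

The next two conditions are used only for uniformity over models.

**Condition 5.** *For each nonzero $u\in V$, with $\sigma=\|u\|/\sqrt n$, there is a set $I\subset\{1,\dots,n\}$ such that*
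$$
\sum_{i\in I}|u_i|^2\le C_0\sigma^2d\log p,\qquad \sum_{i\notin I}e^{|u_i|/\sigma}\le C_0n .
$$

**Condition 6.** *The set $\mathcal T$ contains $\{t\in V:\|t\|\le c_0\sqrt n\}$. The Hessians of the $L_i$ satisfy $\|L_i''\|\le C_0$ and $\|L_i''(t)-L_i''(s)\|\le\omega(|t-s|)$. The second differences*
$$
\Delta_i(t,u)=W_i(t+u)+W_i(t-u)-2W_i(t)
$$
*satisfy one of the following for all $i,t,u$:*

*(i) (smooth case) $|\Delta_i(t,u)|\le C_0|u|^2$;*

*(ii) (kinked case) $|\Delta_i(t,u)|\le C_0|u|$ and $E\Delta_i(t,u)^2\le C_0|u|^3$.*

Lemma 5 verifies Condition 5 for sub-Gaussian designs with any nonsingular covariance.

### 3.2 Asymptotic expansion of the Bayesian principle

With $p^*=pn^{1/2}$, define the remainder $\mathcal R(\mathfrak M)$ by
$$
\begin{aligned}
S(\mathbf y,\mathfrak M)={}&\ell_n(\mathbf y,\widehat\beta)-d\log p^*+\frac d2\log(2\pi)-\frac12\operatorname{tr}H_n+\frac12\log\det H_n\\
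&+\log(C_\alpha c_n)+\mathcal R(\mathfrak M),
\end{aligned}\tag{1}
$$
where $c_n\in[\varpi^-,\varpi^+]$ minimizes $|\mathcal R(\mathfrak M)|$. This is expansion (21) of [4]. We have restored the term $(d/2)\log(2\pi)$, which appears in equation (33) of that paper's proof.

**Theorem 1.** *Assume Conditions 1–4 and*
$$
\sum_{i=1}^nh_i^2=o(d).\tag{2}
$$
*Then $D=\frac12\operatorname{tr}H_n+o(d)$ and $\mathcal R(\mathfrak M)=o_P(d)$.*

*Conversely, let $k=1$ and take any sequence of designs violating (2). There are a canonical GLM, Gaussian responses and a prior satisfying Conditions 1–4 for which $\mathcal R(\mathfrak M)/d$ does not tend to zero in probability.*

If the $\operatorname{cov}(\xi_i)$ are bounded below, as in [4], then $\operatorname{tr}H_n\asymp d$ and our remainder is the $o(\mu_n)$ of that paper. Since $\sum_ih_i^2\ge d^2/n$, condition (2) forces $d=o(n)$. It is equivalent to $d=o(n)$ when $\max_ih_i=O\{(d+\log n)/n\}$. There is no restriction on $p$.

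For comparison, Condition 5 of [4] requires $\rho_n\delta_n^2d\to0$. There $\delta_n^2=m_n^2\log p$, with $m_n\gg\log n$, and $\rho_n$ is the variation of the normalized Hessian over a ball of radius of order $\delta_n\sqrt{d/n}$. When $\rho_n$ has the order of that radius, the requirement becomes $(d\,m_n^2\log p)^3=o(n)$. That condition can also hold with large leverages if the log-likelihood is quadratic or nearly so. Theorem 1 does not cover those special cases.

### 3.3 Uniformity over all sparse models

**Theorem 2.** *Let $p\ge n$. Assume Conditions 1–6 with common constants for all models with $1\le|\mathfrak M|\le K$, taking $r_n=c_0^2n/|\mathfrak M|$. Suppose that*
$$
K\log p=o(n)\ \text{ in case (i)},\qquad K(\log p)^2=o(n)\ \text{ in case (ii)}.
$$
*Then $\max_{1\le|\mathfrak M|\le K}|\mathcal R(\mathfrak M)|/|\mathfrak M|\to0$ in probability.*

### 3.4 Sharpness for kinked likelihoods

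**Theorem 3.** *Let the responses and the entries of the $n\times p$ design be independent $N(0,1)$ variables. Fit $f_i(y;\theta)=\frac12e^{-|y-\theta|}$ with the uniform prior on $\mathcal B=\{\|\beta\|\le1\}$. Suppose that $p\ge n^2$ and $K\log p=o(n)$. Then Conditions 1–5 and 6(ii) hold for all models of size at most $K$, on a set of designs with probability tending to one. If $K(\log p)^2/n\to\infty$, then*
$$
\min_{|\mathfrak M|=K}\mathcal R(\mathfrak M)/K\longrightarrow-\infty\quad\text{in probability}.
$$

Thus, for $n/(\log p)^2\ll K\ll n/\log p$, the expansion holds for each prespecified model but fails for some model. That model moves many small residuals onto the kink, so its posterior is much narrower than $A_n$ predicts.

## 4 Examples

### 4.1 Canonical generalized linear models

Here $W_i(t)=(Y_i-EY_i)t$, so $\Delta_i=0$. Let $b''$ be uniformly continuous and bounded away from zero and infinity, and take $\mathcal B=\mathbb R^d$. Conditions 1–3 and 6(i) then hold whenever the $(Y_i-EY_i)^2$ are uniformly integrable. The means $EY_i$ are arbitrary. Even Theorem 2 needs no exponential moments.

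### 4.2 Quantile regression

For the asymmetric Laplace likelihood, $\Lambda_i$ is bounded. Suppose that the true densities are uniformly bounded and uniformly equicontinuous. Then $L_i''(t)$ is the true density at $\theta_{0i}+t$. The uncentered second difference is $O(|u|)$ and vanishes outside an event of probability $O(|u|)$. The same is true of the first-order Taylor remainder. This gives Conditions 1 and 2 and the bounds in Condition 6(ii).

For Condition 3, take $\mathcal B=\{\max_i|X_i\beta|\le R\}$ with $\max_i|\theta_{0i}|\le R-1$. It suffices that the densities are bounded below on $[-R-1,R+1]$. The true quantiles need not be linear in the covariates, and $Y_i$ need have no moments.

### 4.3 Nonconcave and multi-parameter models

The Student $t$ log-density is not concave, but its first three derivatives are bounded. Conditions 1 and 2 and the bounds in Condition 6(i) therefore hold for every response distribution. Only the interiority and identifiability requirements remain.

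For example, let $Y_i=X_i\beta_0+\sigma_i\varepsilon_i$, with the $\sigma_i$ between two positive constants. Let the $\varepsilon_i$ have a common smooth, symmetric, strictly unimodal density. Each $L_i$ then has a unique, nondegenerate minimum at zero, so Condition 3 holds on the parameter set of Section 4.2.

Taking $k>1$ accommodates unknown dispersion, multinomial responses, clusters of bounded size and parametric survival models, subject to the same conditions.

## 5 Discussions

The misspecification terms in (1) depend on neither the GLM form, concavity, nor second derivatives of the likelihood. Smoothness does matter for the number of models that can be compared at once.

Two questions remain. We have not determined the behavior at $K(\log p)^2\asymp n$. We have also not studied estimation of $H_n$, which for kinked likelihoods requires estimating the curvature of the expected loss.

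## A Proofs of main results

The lemmas are in Appendix B, and the cited facts (F1)–(F6) are in Appendix C.

Condition 1 implies $E\xi_i=0$ and $|\xi_i|\le\Lambda_i$ almost surely. Write $\langle s,t\rangle_a=\sum_is_i^Ta_it_i$. Expanding $L$ at zero and using Conditions 2 and 3, we obtain for $t\in V$
$$
\sum_ig_i^Tt_i=0,\qquad 2c_0\|t\|^2\le\|t\|_a^2\le C_0\|t\|^2,\qquad |L(t)|\le C\|t\|^2 .
$$

Let $Q=XA_n^{-1}X^T$ and $t^\circ=Q\xi$, where $\xi$ stacks the $\xi_i$. Then
$$
\|Qx\|\le C\|Px\|,\qquad \langle t^\circ,t\rangle_a=\sum_i\xi_i^Tt_i,\qquad E\|t^\circ\|_a^2=\operatorname{tr}H_n\le Cd .
$$
Put $\rho_i(t)=W_i(t)-\xi_i^Tt$. For $t=X(\beta-\beta_0)$,
$$
\ell(t):=\ell_n(\mathbf y,\beta)-\ell_n(\mathbf y,\beta_0)=\langle t^\circ,t\rangle_a-L(t)+\sum_i\rho_i(t_i).\tag{3}
$$

Finally, set
$$
J(\mathcal A)=\int_{\mathcal A}e^{\ell(t)-\ell(\widehat t)}dt,\qquad
\mathcal G=\int_Ve^{-\|v\|_a^2/2}dv,\qquad
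\mathcal T_0=\mathcal T\cap\{\|t\|^2\le r_nd\}.
$$
In the coordinates of Condition 4, the Gaussian integral $\mathcal G$ becomes $(2\pi/n)^{d/2}(\det H_n)^{1/2}$. Bounding the prior density above on $\mathcal T$ and below on $\mathcal T_0$ gives
$$
|\mathcal R(\mathfrak M)|\le\left|D-\tfrac12\operatorname{tr}H_n\right|+\max_{\mathcal A\in\{\mathcal T_0,\mathcal T\}}\left|\log\frac{J(\mathcal A)}{\mathcal G}\right|.\tag{4}
$$

### A.1 Proof of Theorem 1

**Part I: the log-likelihood is a translate of its expectation.** Fix $\eta\in(0,1)$ and take $\delta\le\eta$ from Lemma 2. Let $u$ be the Euclidean nearest point to $t^\circ$ in $\mathcal C_\delta$. Then $\|u\|\le\|t^\circ\|$, and $E\|u-t^\circ\|^2=o(d)$ by Lemma 3. For $v\in V$,
$$
\langle t^\circ,u+v\rangle_a-\langle u,v\rangle_a-\tfrac12\|u\|_a^2
=\tfrac12\|t^\circ\|_a^2-\tfrac12\|t^\circ-u\|_a^2+\langle t^\circ-u,v\rangle_a .
$$
Combining this identity with (3), Lemma 2 and Young's inequality yields
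$$
\left|\ell(u+v)-\tfrac12\|t^\circ\|_a^2+L(v)\right|\le C\eta\|v\|^2+\mathcal E,
$$
where
$$
\mathcal E=C\eta\|t^\circ\|^2+\frac C\eta\|t^\circ-u\|^2+\sup_{t\in V}\Big\{\Big|\sum_i\rho_i(t_i)\Big|-\eta\|t\|^2\Big\}.
$$
By Lemma 4, $E\mathcal E\le C\eta d+o(d)$.

Now let $\eta$ tend to zero sufficiently slowly with $n$. We obtain $\eta_n\to0$, a random $u\in\mathcal C_{\eta_n}$ and $\mathcal E_n\ge0$ such that $E\|u-t^\circ\|^2+E\mathcal E_n=o(d)$ and
$$
\left|\ell(u+v)-\tfrac12\|t^\circ\|_a^2+L(v)\right|\le\eta_n\|v\|^2+\mathcal E_n\qquad\text{for all }v\in V.\tag{5}
$$

**Part II: expansion of the prior term.** For large $n$ we have $u\in\mathcal T$ and $\widehat v=\widehat t-u\in\mathcal T+\mathcal C_{c_0}$. Since $\ell(\widehat t)\ge\ell(u)$, Condition 3 and (5) give
$$
(c_0-\eta_n)\|\widehat v\|^2\le2\mathcal E_n,\qquad
\left|\ell(\widehat t)-\tfrac12\|t^\circ\|_a^2\right|\le\mathcal E_n.\tag{6}
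$$
Hence $E\|\widehat v\|^2=o(d)$, while $E\|u\|^2=O(d)$. By Lemma 2 and the Cauchy–Schwarz inequality,
$$
D=EL(u+\widehat v)=\tfrac12E\|u\|_a^2+o(d)=\tfrac12\operatorname{tr}H_n+o(d).
$$

**Part III: expansion of the integral.** By (5) and (6),
$$
|\ell(u+v)-\ell(\widehat t)+L(v)|\le\eta_n\|v\|^2+2\mathcal E_n.\tag{7}
$$
Fix a large $R$, then a small $\eta$, and take $\delta\le c_0/2$ from Lemma 2. Let $\mathcal U=\{v\in V:\|v\|\le R\sqrt d\}$.

For the lower bound, note that $u+(\mathcal C_\delta\cap\mathcal U)\subset\mathcal T_0$ with probability tending to one. On $\mathcal C_\delta\cap\mathcal U$, Lemma 2 gives $L(v)\le\frac12\|v\|_a^2+\eta R^2d$. By Lemma 1(a), the Gaussian law with density $e^{-\|v\|_a^2/2}/\mathcal G$ gives this set mass at least $e^{-o(d)}-e^{-cR^2d}$. Therefore
$$
\log\{J(\mathcal T_0)/\mathcal G\}\ge-\eta R^2d+\log(1-e^{-cR^2/2})-o_P(d).\tag{8}
$$

For the upper bound, (7) leaves us to integrate $e^{-L(v)+\eta_n\|v\|^2}$ over $\mathcal T'=\mathcal T+\mathcal C_{c_0/2}$. By Condition 3, the part outside $\mathcal U$ contributes at most
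$$
\mathcal G\,C^de^{-c_0R^2d/4}\le\mathcal G\,e^{-cR^2}.
$$

By Lemma 1(b), $\mathcal T'\cap\mathcal U$ is covered by $e^{o(d)}$ convex cells $\mathcal U_j=(v_j+\mathcal C_\delta)\cap\mathcal U$, with $v_j\in\mathcal T'\cap\mathcal U$. On $\mathcal U_j$, Lemma 2 shows that $L$ is within $5\eta R^2d$ of
$$
q_j(v)=L(v_j)+\langle v-v_j,v_j\rangle_a+\tfrac12\|v-v_j\|_a^2 .
$$
Let $v_j^*$ minimize $q_j$ over $\mathcal U_j$. Since $\mathcal U_j\subset\mathcal T+\mathcal C_{c_0}$, we have $L(v_j^*)\ge0$, and so $q_j(v_j^*)\ge-5\eta R^2d$. Convexity of the cell gives
$$
q_j(v)\ge q_j(v_j^*)+\tfrac12\|v-v_j^*\|_a^2\qquad\text{on }\mathcal U_j .
$$
Thus $\int_{\mathcal U_j}e^{-L}\le\mathcal Ge^{10\eta R^2d}$. Summing over the cells,
$$
\log\{J(\mathcal T)/\mathcal G\}\le10\eta R^2d+e^{-cR^2}+o_P(d).\tag{9}
$$

Divide (8) and (9) by $d$, and let $n\to\infty$, $\eta\to0$ and $R\to\infty$ in that order. Since $J(\mathcal T_0)\le J(\mathcal T)$, Part II and (4) give $\mathcal R(\mathfrak M)=o_P(d)$.

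**Part IV: the converse.** Pass to a subsequence with $\sum_ih_i^2\ge\kappa d$ for some $\kappa>0$. Take $b(x)=x^2/2+\log\cosh x$, the cumulant function of a standard normal variable plus an independent random sign. Then $b''=2-\tanh^2\in[1,2]$.

Let $Y_i\sim N(0,\tau^2)$ and $\mathcal B=\mathbb R^d$, so that $\beta_0=0$ and $a_i=2$. Use the uniform prior on $\{\|X\beta\|^2\le nd\}$, with $r_n=n$. Conditions 1–4 hold with $\varpi^-=\varpi^+$. Taylor's formula gives
$$
\ell(\widehat t+v)-\ell(\widehat t)=-\|v\|^2+\sum_iv_i^2\int_0^1(1-s)\tanh^2(\widehat t_i+sv_i)\,ds .
$$
Apply Jensen's inequality under $v\sim N(0,P/2)$. When $v_i\widehat t_i\ge0$, we have $|\widehat t_i+sv_i|\ge s|v_i|$. The $i$th summand therefore has expectation at least $ch_i^2$, and
$$
\log\{J(V)/\mathcal G\}\ge c\kappa d .
$$

Strong concavity gives $\|\widehat t\|\le\|P\mathbf Y\|$, so $D\le E\|\widehat t\|^2\le\tau^2d$. Under the density proportional to $e^{\ell}$, integration by parts shows that $\|t-\widehat t\|^2$ has mean at most $d$. Hence $J(\mathcal T_0)/J(V)\to1$ in probability. It follows that
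$$
\mathcal R(\mathfrak M)\ge(c\kappa-\tau^2)d-o_P(1).
$$
Choosing $\tau^2<c\kappa/2$ completes the proof. ∎

### A.2 Proof of Theorem 2

Condition 5 gives $|u_i|^2\le C\{d\log p+(\log n)^2\}/n$ for every unit vector $u\in V$. Hence $\max_ih_i\to0$ uniformly over models. Apply Theorem 1 to a model maximizing $|D-\frac12\operatorname{tr}H_n|/d$ at each $n$. This shows that
$$
\max_{\mathfrak M}|D-\tfrac12\operatorname{tr}H_n|/d\to0.\tag{10}
$$
The only rate used for (10) is $K\log p=o(n)$.

It remains to treat the integrals in (4). Fix a small $\eta>0$. A constant $\epsilon\le c_0/3$ will be chosen in Part II.

**Part I: localization.** Changing the model only shifts the argument of $W_i$ and subtracts a term free of $t$. So $\Lambda_i$ can be taken common to all models.

Choose $T_n\to\infty$ with $T_n^2K\log p=o(n)$. Write $W_i=W_i^{\le}+W_i^{>}$, the centered versions of $W_i1\{\Lambda_i\le T_n\}$ and $W_i1\{\Lambda_i>T_n\}$. By uniform integrability, the squared Lipschitz constants of the $W_i^>$ sum to $o_P(n)$. Therefore
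$$
\Big|\sum_iW_i^>(t_i)\Big|\le o_P(\sqrt n)\|t\|
$$
simultaneously for all models and all $t$.

Apply (F4) to $\sum_iW_i^\le(t_i)$ on the balls of radius $R_j=2^j\epsilon\sqrt n$, $j\ge1$, with $x^2=2d\log p+j$. Take a union bound over $j$ and the models. With probability tending to one, every supremum is at most
$$
CT_nR_j\sqrt{d\log p+j}=o(R_j^2).
$$
By Condition 3, with probability tending to one,
$$
\ell(t)\le-\tfrac12c_0\|t\|^2\quad\text{for all models and all }t\in\mathcal T\text{ with }\|t\|\ge\epsilon\sqrt n.\tag{11}
$$
Since $\ell(\widehat t)\ge0$, this gives $\|\widehat t\|<\epsilon\sqrt n$.

**Part II: second differences.** We claim that, with probability tending to one,
$$
\left|\ell(t+u)+\ell(t-u)-2\ell(t)+\|u\|_a^2\right|\le C\eta(d+\|u\|^2)\tag{12}
$$
for all models and all $t,u\in V$ of norm at most $3\epsilon\sqrt n$.

First consider the contribution of $L$. Choose $\delta$ with $\omega(\delta)\le\eta$, and let $F=\{i:|t_i|+|u_i|>\delta\}$. Then $|F|\le36\epsilon^2n/\delta^2$. By Condition 6, the second difference of $L$ differs from $\|u\|_a^2$ by at most $\eta\|u\|^2+2C_0\sum_{i\in F}|u_i|^2$. Condition 5 gives $\sum_{i\notin I}|u_i|^4\le Cn\sigma^4$, so
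$$
\sum_{i\in F}|u_i|^2\le C\|u\|^2\left(\frac{d\log p}n+\sqrt{\frac{|F|}n}\right).
$$
This is at most $\eta\|u\|^2$ for small $\epsilon$ and large $n$.

For the noise, fix $t$ and $u\neq0$, write $\Delta_i=\Delta_i(t_i,u_i)$, and put
$$
s=\frac{12\,d\log p}{\eta(d+\|u\|^2)} .
$$
In case (i), use the pointwise bound on $I$ and Hoeffding's lemma off $I$. This gives
$$
\log Ee^{\pm s\sum_i\Delta_i}\le Cs\|u\|^2\left(\frac{d\log p}n+s\sigma^2\right).
$$
The bracket tends to zero, because $s\sigma^2\le12d\log p/(\eta n)$.

In case (ii), we have $s\sigma\le6\sqrt d\log p/(\eta\sqrt n)\to0$. Use Hoeffding's lemma on $I$. Off $I$, use
$$
Ee^{\pm s\Delta_i}\le1+Cs^2|u_i|^3e^{C_0s|u_i|}\le1+Cs^2\sigma^3e^{|u_i|/\sigma}.
$$
Condition 5 now yields
$$
\log Ee^{\pm s\sum_i\Delta_i}\le Cs\|u\|^2\left(\frac{s\,d\log p}n+s\sigma\right).
$$
This bracket also tends to zero, because $s\le12\log p/\eta$.

In both cases Markov's inequality gives, for large $n$,
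$$
\Pr\Big\{\Big|\sum_i\Delta_i\Big|>\eta(d+\|u\|^2)\Big\}\le2p^{-6d}.
$$
Take $n^{-1}$-nets for $t$ and $u$. There are at most $p^{4d}$ pairs of net points for each of at most $p^d$ models of size $d$, so the union bound tends to zero. Moving to the nearest net points changes $\sum_i\Delta_i$ by at most $6n^{-1}(\sum_i\Lambda_i^2)^{1/2}=o_P(1)$, and changes $\|u\|^2$ by $o(1)$. This proves (12).

**Part III: expansion of the integral.** For $\|u\|\le2\epsilon\sqrt n$, the point $\widehat t+u$ lies in $\mathcal T$. Hence $\Psi(u)=\ell(\widehat t)-\ell(\widehat t+u)\ge0$. Apply (12) with center $\widehat t+u/2$ and increment $u/2$ to get
$$
\Psi(u)\ge2\Psi(u/2)+\tfrac14\|u\|_a^2-C\eta(d+\|u\|^2).
$$
Iterating $m$ times and using $\Psi\ge0$ gives
$$
\Psi(u)\ge\tfrac12(1-2^{-m})\|u\|_a^2-C2^m\eta(d+\|u\|^2).
$$
Choose $2^m\asymp\eta^{-1/2}$. Inequality (12) with center $\widehat t$ bounds $\Psi(u)+\Psi(-u)$ from above, so
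$$
\left|\Psi(u)-\tfrac12\|u\|_a^2\right|\le C\sqrt\eta\,(d+\|u\|^2).
$$

Integrate this over $\|u\|\le2\epsilon\sqrt n$. The corresponding set of points $\widehat t+u$ lies in $\mathcal T_0$ and contains $\{\|t\|\le\epsilon\sqrt n\}$. The omitted Gaussian mass tends to zero because $K=o(n)$. By (11), the rest of $\mathcal T$ contributes at most $\mathcal GC^de^{-c_0\epsilon^2n/4}=o(\mathcal G)$.

Both logarithms in (4) are therefore at most $C\sqrt\eta\,d+o(1)$ in absolute value, uniformly over models. Since $\eta$ is arbitrary, this and (10) prove the theorem. ∎

### A.3 Proof of Theorem 3

**Part I: the conditions.** Every model has $\beta_0=0$, $\xi_i=\operatorname{sign}Y_i$ and $L_i''=2\phi$, where $\phi$ is the standard normal density. By (F6) and Lemma 5, with probability tending to one every model satisfies Condition 5 and $\frac12I_d\preceq n^{-1}X^TX\preceq2I_d$.

In view of Section 4.2, only the growth bound in Condition 3 needs proof. Take $c_0\le1$. Each $t\in\mathcal T+\mathcal C_{c_0}$ has $\|t\|\le3\sqrt n$. By Condition 5, at least half of $\|t\|^2$ comes from coordinates with $|t_i|\le C$. On these coordinates $L_i(t_i)\ge ct_i^2$, and $L_i\ge0$ everywhere. This proves the growth bound. In particular, (10) holds.

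**Part II: an exceptional model.** Put $d=K$ and $\sigma=\sqrt{d/n}$. Choose $M\to\infty$ so slowly that $M\sigma\to0$ and $M^{10}=o\{d(\log p)^2/n\}$. All bounds below hold with probability tending to one.

Let $I=\{i:|Y_i|\le M\sigma\}$. Its size satisfies $m\asymp M\sqrt{nd}$, so $m/d\to\infty$. Let $Y_I$ be the response vector with its entries outside $I$ set to zero, and put $e=Y_I/\|Y_I\|$.

Choose the $d$ columns having the largest inner products with $e$, and call the resulting matrix $X$. The number of inner products exceeding $\frac12\sqrt{\log p}$ is binomial with mean at least $p^{3/4}\gg d$. Hence $w=X^Te$ satisfies $\|w\|\ge\frac12\sqrt{d\log p}$.

Write $X=ew^T+G$. The selection uses only components along $e$. Given $\mathbf Y$ and $w$, the matrix $G$ therefore has the law of $(I_n-ee^T)\widetilde G$, where $\widetilde G$ is standard Gaussian. Define
$$
\beta^*=\frac{\|Y_I\|}{\|w\|^2}\,w,\qquad\text{so that}\qquad X\beta^*=Y_I+G\beta^*.
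$$
We have $\|\beta^*\|\le2M\sigma\sqrt{m/(d\log p)}$. The choice of $M$ then gives $\beta^*\in\mathcal B$ and
$$
m\|\beta^*\|=o(d),\qquad n\|\beta^*\|^2=o(d).\tag{13}
$$

**Part III: the likelihood has a sharp peak.** First consider the observations in $I$. On $\mathbb R^I$, define the seminorm $q(z)=\min_s\|z-se\|_1$. It satisfies $q(z)\le\sqrt m\|z\|$. Group the coordinates in pairs. Each pair contributes at least its Euclidean distance from a fixed line, so $Eq(g)\ge cm$ for standard Gaussian $g$. Since $m/d\to\infty$, fact (F5) gives
$$
\|X_I\gamma\|_1\ge q(G_I\gamma)\ge cm\|\gamma\|\qquad\text{for all }\gamma\in\mathbb R^d .
$$
Also, $\|G_I\beta^*\|_1\le Cm\|\beta^*\|=o(d)$. Moving from $\beta^*$ to $\beta^*+\gamma$ thus increases the loss on $I$ by at least $cm\|\gamma\|-o(d)$.

For the observations outside $I$, use
$$
0\le|y-x|-|y|+x\operatorname{sign}y\le2|x|\,1\{|y|\le|x|\}.
$$
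Given $(I,Y_I,w)$, their rows are independent standard Gaussian vectors, independent of their responses, and those responses have bounded densities. At $\beta^*$, the right-hand sides therefore sum to $O_P(n\|\beta^*\|^2)=o_P(d)$ by (13). Moreover,
$$
\Big\|\sum_{i\notin I}X_i\operatorname{sign}Y_i\Big\|=O_P(\sqrt{nd})=o_P(m).
$$

Combining the two sets of observations gives, uniformly in $\gamma$,
$$
\ell_n(\mathbf y,\beta^*+\gamma)-\ell_n(\mathbf y,\beta^*)\le-cm\|\gamma\|+o_P(d).
$$
Since $\ell_n(\mathbf y,\widehat\beta)\ge\ell_n(\mathbf y,\beta^*)$,
$$
\int_{\mathcal B}e^{\ell_n(\mathbf y,\beta)-\ell_n(\mathbf y,\widehat\beta)}d\beta
\le e^{o_P(d)}\left(\frac{C\sqrt d}m\right)^d
\le e^{o_P(d)}\left(\frac C{M\sqrt n}\right)^d .
$$
The Gaussian value used in (1) is $(2\pi)^{d/2}(\det A_n)^{-1/2}\ge(c/\sqrt n)^d$. The prior has $\varpi^-=\varpi^+$, so (10) yields
$$
\mathcal R(\mathfrak M)/d\le-\log M+C+o_P(1).
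$$
This proves the theorem. ∎

## B Technical lemmas

Lemmas 1–4 assume Conditions 1–3 and (2).

### B.1 Lemma 1 and its proof

The use of Šidák's inequality for sections of a cube goes back to Gluskin [5]. Part (b) adapts the packing proof of the dual Sudakov inequality in [10, Section 3.3].

**Lemma 1.** *Fix $s,\delta,R>0$. Uniformly over centered Gaussian vectors $N$ in $V$ with covariance at most $s^2P$, the following hold.*

*(a) $\Pr(N\in\mathcal C_\delta)\ge e^{-o(d)}$.*

*(b) Every subset of $\{t\in V:\|t\|\le R\sqrt d\}$ is covered by $e^{o(d)}$ translates of $\mathcal C_\delta$ centered in that subset.*

*(c) $E\operatorname{dist}(N,\mathcal C_\delta)^2=o(d)$.*

*Proof.* Each scalar coordinate of $N_i$ has variance at most $s^2h_i$. For a standard normal $g$ and $0\le h\le k$,
$$
-\log\Pr(s\sqrt h\,|g|\le\delta/\sqrt k)\le C(s,\delta,k)h^2 .
$$
Part (a) follows from (F1) and (2). Part (c) follows from (a) and (F2), after writing $N$ as the image of a standard Gaussian vector under a map of norm at most $s$.

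For (b), take a maximal family $\{t_j\}$ in the subset with $t_j-t_l\notin\mathcal C_\delta$ for $j\ne l$. The sets $t_j+\mathcal C_\delta$ cover the subset, and the sets $t_j+\mathcal C_{\delta/2}$ are disjoint. For $N\sim N(0,s^2P)$, symmetry of $\mathcal C_{\delta/2}$ gives
$$
\Pr(N\in t_j+\mathcal C_{\delta/2})\ge e^{-\|t_j\|^2/(2s^2)}\Pr(N\in\mathcal C_{\delta/2}).
$$
So the family has at most $\exp\{R^2d/(2s^2)+o(d)\}$ members. Since $s$ is arbitrary, (b) follows. ∎

### B.2 Lemma 2 and its proof

**Lemma 2.** *For every $\eta>0$ and all sufficiently small $\delta$, every $u\in\mathcal C_\delta$ and $v\in V$ satisfy*
$$
\left|L(u+v)-L(v)-\langle u,v\rangle_a-\tfrac12\|u\|_a^2\right|\le\eta(\|u\|^2+\|v\|^2).
$$

*Proof.* On $V$ we have $L(t)=\sum_i\bar L_i(t_i)$, so we may argue term by term. Choose $\delta_0\le1$ with $\omega(2\delta_0)\le\eta/3$, and let $\delta\le\delta_0$.

If $|v_i|\le\delta_0$, the first bound in Condition 2 makes the $i$th error at most
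$$
\tfrac\eta3(|u_i+v_i|^2+|v_i|^2)\le\eta(|u_i|^2+|v_i|^2).
$$
If $|v_i|>\delta_0$, the second bound makes it at most $C\delta(1+|v_i|)\le C\delta|v_i|^2/\delta_0^2$. This is at most $\eta|v_i|^2$ for small $\delta$. ∎

### B.3 Lemma 3 and its proof

**Lemma 3.** *For every fixed $\delta>0$, $E\operatorname{dist}(t^\circ,\mathcal C_\delta)^2=o(d)$.*

*Proof.* Write $\xi_i=\xi_i^\le+\xi_i^>$, the centered versions of $\xi_i1\{\Lambda_i\le T\}$ and $\xi_i1\{\Lambda_i>T\}$. Let $\epsilon_T=\sup_{i,n}E\Lambda_i^21\{\Lambda_i>T\}$. By independence, $E\|Q\xi^>\|^2\le C\epsilon_Td$.

The function $F=\operatorname{dist}(\cdot,\mathcal C_\delta)^2$ is convex. Let $\gamma_i$ be independent standard normal variables. Symmetrization and Jensen's inequality give
$$
EF(Q\xi^\le)\le EF\big(\sqrt{2\pi}\,Q(\gamma_i\xi_i^\le)_i\big).
$$
Given the responses, the argument on the right is Gaussian with covariance at most $CT^2P$. The right side is therefore $o(d)$ by Lemma 1(c). Thus $EF(t^\circ)\le C\epsilon_Td+o(d)$. Let $T\to\infty$. ∎

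### B.4 Lemma 4 and its proof

Subtracting a quadratic from an empirical process follows the offset method of [13].

**Lemma 4.** *For every fixed $\eta>0$,*
$$
E\sup_{t\in V}\Big\{\Big|\sum_i\rho_i(t_i)\Big|-\eta\|t\|^2\Big\}=o(d).
$$

*Proof.* Split $\rho_i=\rho_i^\le+\rho_i^>$ by truncation at $\Lambda_i=T\ge1$ and centering, as in Lemma 3. It suffices to treat each part with offset $\eta/2$, which we rename $\eta$.

*The unbounded part.* The function $\rho_i1\{\Lambda_i>T\}$ has Lipschitz constant $\lambda_i=2\Lambda_i1\{\Lambda_i>T\}$. Symmetrize with Gaussian multipliers, and apply (F3) given the responses. With independent standard Gaussian vectors $\Gamma_i\in\mathbb R^k$, we get
$$
\begin{aligned}
E\sup_{t\in V}\Big\{\pm\sum_i\rho_i^>(t_i)-\eta\|t\|^2\Big\}
&\le E\sup_{t\in V}\Big\{\sqrt{2\pi}\sum_i\lambda_i\Gamma_i^Tt_i-\eta\|t\|^2\Big\}\\
&=\frac\pi{2\eta}\sum_ih_iE\lambda_i^2\le\frac{C\epsilon_Td}\eta .
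\end{aligned}
$$
Both signed suprema are nonnegative, so their sum bounds the supremum with absolute values.

*The bounded part on a ball.* Let $U(t)=\sum_i\rho_i^\le(t_i)$ and $\mathsf d(s,t)=\|U(s)-U(t)\|_{\psi_2}$. Each $\rho_i^\le$ is $4T$-Lipschitz, so $\mathsf d(s,t)\le CT\|s-t\|$. Hence the covering numbers of $\mathcal U=\{t\in V:\|t\|\le R\sqrt d\}$ satisfy
$$
\log\mathcal N(\mathcal U,\mathsf d,x)\le d\log(1+CTR\sqrt d/x).\tag{14}
$$

We improve (14) at large scales. Fix $\tau\in(0,1)$. The variable $\zeta=\rho_i^\le(t)/|t|$ satisfies $|\zeta|\le4T$ and $E\zeta^2\le\omega(|t|)^2$. Therefore
$$
Ee^{\zeta^2/\tau^2}\le1+\omega(|t|)^2\,\frac{e^{16T^2/\tau^2}-1}{16T^2}.
$$
So there is $\delta_0>0$ with $\|\rho_i^\le(t)\|_{\psi_2}\le\tau|t|$ whenever $|t|\le2\delta_0$.

Let $\delta=\tau\delta_0/T$, and take $s,t\in\mathcal U$ with $s-t\in\mathcal C_\delta$. At most $R^2d/\delta_0^2$ indices have $|t_i|>\delta_0$. Use the Lipschitz bound on those indices and the preceding bound on the others. This gives
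$$
\mathsf d(s,t)^2\le CT^2\delta^2R^2d/\delta_0^2+C\tau^2R^2d\le C\tau^2R^2d .
$$
By Lemma 1(b), $\log\mathcal N(\mathcal U,\mathsf d,x)=o(d)$ for $x\ge C\tau R\sqrt d$. Using (14) below this scale, (F4) yields
$$
E\sup_{\mathcal U}|U|\le C\tau Rd\sqrt{\log(CT/\tau)}+o(d).
$$
Since $\tau$ is arbitrary, $E\sup_{\mathcal U}|U|=o(d)$ for fixed $R$ and $T$.

*The bounded part outside the ball.* Let $S_j=\sup\{|U(t)|:\|t\|\le2^jR\sqrt d\}$. By (14) and the tail bound in (F4), $ES_j^4\le(CT2^jRd)^4$. Since $(x-a)_+\le x^4/a^3$ for $x\ge0$ and $a>0$,
$$
E\sup_{t\notin\mathcal U}\big(|U(t)|-\eta\|t\|^2\big)_+\le\sum_{j\ge1}\frac{ES_j^4}{(\eta4^{j-1}R^2d)^3}\le\frac{CT^4d}{\eta^3R^2}.
$$
Divide the three bounds by $d$, and let $n\to\infty$, $R\to\infty$ and $T\to\infty$ in that order. ∎

### B.5 Lemma 5 and its proof

**Lemma 5.** *Let $k=1$, $p\ge n$ and $K\log p=o(n)$. Suppose that the rows $z_i$ of the full design are i.i.d. and centered, with nonsingular covariance, and that $\|z_i^T\beta\|_{\psi_2}^2\le CE(z_i^T\beta)^2$ for all $\beta$. Then, with probability tending to one, Condition 5 holds for all models of size at most $K$.*

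*Proof.* Whitening the columns of a model does not change $V$. After whitening, apply (F6) with a union bound over models and nonempty row sets $F$. We obtain $\|X\beta\|^2\ge n\|\beta\|^2/2$ and
$$
\|X_F\|^2\le C\{|F|\log(en/|F|)+d\log p\}.
$$
Let $m\le n$ be the largest integer with $m\log(en/m)\le d\log p$, and set $m=0$ if there is none. Given $u\in V$, let $I$ index its $m$ largest coordinates in absolute value. The display gives the first bound in Condition 5.

For $j>m$, the display also shows that the $j$th largest coordinate is at most $C\sigma\sqrt{\log(en/j)}$. The second bound follows from $\sum_{j\le n}\exp\{C\sqrt{\log(en/j)}\}=O(n)$. ∎

## C Additional technical details

We used the following published results. Here $\|\zeta\|_{\psi_2}=\inf\{s>0:Ee^{\zeta^2/s^2}\le2\}$.

**(F1)** (Šidák [18].) A centered Gaussian vector satisfies $\Pr(|N_j|\le x_j\text{ for all }j)\ge\prod_j\Pr(|N_j|\le x_j)$.

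**(F2)** (Talagrand's transportation inequality [20], applied to a conditioned Gaussian law.) For standard Gaussian $g$ and closed $\mathcal A$, $E\operatorname{dist}(g,\mathcal A)^2\le-2\log\Pr(g\in\mathcal A)$.

**(F3)** (Sudakov–Fernique inequality with means [23].) Let $U,U'$ be separable Gaussian processes with equal means and $\operatorname{var}(U_s-U_t)\le\operatorname{var}(U'_s-U'_t)$ for all $s,t$. Then $E\sup U\le E\sup U'$.

**(F4)** ([22, Proposition 2.6.1 and Theorems 8.1.3 and 8.1.6].) Independent centered variables satisfy $\|\sum\zeta_i\|_{\psi_2}^2\le C\sum\|\zeta_i\|_{\psi_2}^2$. Let $U$ be a centered separable process on $\mathcal U$ that vanishes at some point. Put $\mathsf d(s,t)=\|U_s-U_t\|_{\psi_2}$ and $\mathcal J=\int_0^\infty\sqrt{\log\mathcal N(\mathcal U,\mathsf d,x)}\,dx$. Then $E\sup|U|\le C\mathcal J$. Moreover, $\sup|U|\le C(\mathcal J+x\operatorname{diam}_{\mathsf d}\mathcal U)$ with probability at least $1-2e^{-x^2}$.

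**(F5)** (Gordon [6], with Gaussian concentration.) Let $G$ be an $m\times d$ standard Gaussian matrix, $g$ a standard Gaussian vector in $\mathbb R^m$, and $q\le\lambda\|\cdot\|$ a seminorm. With probability at least $1-e^{-x^2/2}$, $\min_{\|\gamma\|=1}q(G\gamma)\ge Eq(g)-\lambda(\sqrt d+x)$.

**(F6)** ([22, Theorem 4.6.1].) Let $X$ be $m\times d$ with independent centered isotropic rows of bounded sub-Gaussian norm. With probability at least $1-2e^{-x^2}$, every unit $\beta$ satisfies $|\,\|X\beta\|-\sqrt m\,|\le C(\sqrt d+x)$.
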